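\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{AN ELEMENTARY PROOF OF CONSISTENCY FOR THE GAP ESTIMATOR OF THE NUMBER OF SPIKES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spiked covariance matrix is a multiple of the identity apart from finitely many eigenvalues, the spikes. Passemier and Yao estimate their number by comparing the gaps between sample eigenvalues with a threshold $d_n$, where $d_n\to0$ and $n^{2/3}d_n\to\infty$. We give a short proof that this estimator is consistent for every such threshold. It uses no limit theorem of random matrix theory: a single second moment bound for the resolvent at real points locates both the spike and the noise eigenvalues. Eight finite moments suffice, and symmetry is not needed. Consistency holds in probability, as in the original proof. The original statement asserts almost sure convergence, and we show that this is false in general.
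\end{abstract}

\section{Introduction}

A spiked population model describes a few strong directions buried in isotropic noise. These directions are the factors of econometrics and the signals of array processing, and their number $q_0$ has to be inferred from the data. When the dimension $p$ is comparable to the sample size $n$, Passemier \& Yao \cite{PY} proposed to count the leading gaps between sample eigenvalues which exceed a threshold $d_n$. Their main result, Theorem~3.1 of \cite{PY}, is the consistency of this rule whenever $d_n\to0$ and $n^{2/3}d_n\to\infty$.

The difficult point is that the leading noise eigenvalues lie within $O_\P(n^{-2/3})$ of each other, and not even a logarithm may be lost. In \cite{PY} and its sequel \cite{PY2}, this is taken from Benaych-Georges, Guionnet \& Ma\"ida \cite{BGM}, whose result rests on the universality of the Tracy--Widom law. The spikes are treated by the central limit theorems of Bai \& Yao \cite{BY} and Paul \cite{Paul}.

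In this paper we prove consistency directly. Apart from linear algebra, we use only the standard fourth moment bound for a quadratic form in independent variables. In particular, we need neither the Mar\v{c}enko--Pastur law nor a prior bound on the largest eigenvalue.

The statement in the preprint \cite{PY} needs one correction. It announces almost sure convergence, whereas its proof ends with $\P(\hat q_n=q_0)\to1$, which is also the mode of convergence stated in \cite{PY2}. We prove the latter conclusion, for all the thresholds of \cite{PY} and under weaker hypotheses on the entries. The almost sure assertion cannot be proved, since it fails already for Gaussian data.

Section~2 sets up the model and the tools. Section~3 contains the whole proof of consistency. Section~4 gives the counterexample to almost sure convergence. Section~5 compares the argument with earlier ones and indicates where its ideas come from.

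\section{Spiked Population Model}

Let $\mathsf y\in\mathbb R^p$ have i.i.d.\ entries, drawn from a fixed law with mean $0$ and variance $1$. We observe $n$ independent copies $\mathsf x_i=EV^{1/2}\mathsf y_i$ of $EV^{1/2}\mathsf y$, where $E$ is orthogonal and
\[
V=\sigma^2\begin{pmatrix}\Sigma&0\\0&I_{p-q_0}\end{pmatrix}.
\]
Throughout, $p/n\to c>0$, and $\Sigma$ is a fixed symmetric matrix with eigenvalues $\alpha_1>\dots>\alpha_{q_0}>1+\sqrt c$. We write $\lambda_{n,1}\ge\dots\ge\lambda_{n,p}$ for the eigenvalues of $\mathsf S_n=\frac1n\sum_i\mathsf x_i\mathsf x_i^*$, and $\delta_{n,j}=\lambda_{n,j}-\lambda_{n,j+1}$ for their gaps. Dividing the eigenvalues and the threshold by $\sigma^2$, we may take $\sigma^2=1$.

Let $Y$ be the $p\times n$ matrix with columns $\mathsf y_i$. Call $R$ the block of its first $q_0$ rows, and $w_1^*,\dots,w_m^*$ the other $m=p-q_0$ rows. The nonzero eigenvalues of $n\mathsf S_n$ are those of the $n\times n$ matrix
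\[
Y^*VY=A+R^*\Sigma R,\qquad A=\sum_{i=1}^m w_iw_i^*.
\]
If $\mu_1\ge\dots\ge\mu_n$ are the eigenvalues of the noise matrix $A$, Weyl's inequalities give, for indices up to $\min(p,n)$,
\begin{equation}\label{weyl}
n\lambda_{n,q_0+1}\le\mu_1,\qquad n\lambda_{n,j}\ge\mu_j .
\end{equation}

Below, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. The letter $C$ denotes constants depending only on $c$ and the law of the entries, and $n$ is assumed large.

For a symmetric matrix $B$ and a real $z$, we write $B<z$ if $z-B$ is positive definite, and then set $G_B=(z-B)^{-1}$. Let $B<z$, $B'=B+ww^*$ and $\zeta=w^*G_Bw$. Then $B'<z$ if and only if $\zeta<1$, and in that case the Sherman--Morrison formula $G_{B'}-G_B=G_Bww^*G_B/(1-\zeta)$ gives
\begin{equation}\label{SM}
\tr(G_{B'}-G_B)=\|G_{B'}-G_B\|=\frac{\|G_Bw\|^2}{1-\zeta},\qquad w^*G_{B'}w=\frac{\zeta}{1-\zeta}.
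\end{equation}

We shall study, for real $z>\mu_1$,
\[
\theta(z)=\tr G_A=\sum_{j=1}^n\frac1{z-\mu_j},\qquad T(z)=\|G_A\|^2=-\theta'(z).
\]
To define the deterministic counterpart of $\theta$, consider the equation
\begin{equation}\label{MP}
\frac nx+\frac m{1-x}=z,\qquad\text{that is,}\qquad zx^2-(z+n-m)x+n=0 .
\end{equation}
On $(0,1)$, the function $n/x+m/(1-x)$ reaches its minimum $b=(\sqrt n+\sqrt m)^2$ at $\theta_*=1/(1+\sqrt{m/n})$. For $z>b$ the two roots of \eqref{MP} are $g(z)\in(0,\theta_*)$ and $g(z)+D(z)/z\in(\theta_*,1)$, where
\begin{equation}\label{g}
g(z)=\frac{z+n-m-D(z)}{2z},\qquad D(z)=\sqrt{(z-b)(z-b+4\sqrt{mn})}.
\end{equation}
Both $D(z)$ and $D(z)/z$ increase with $z$, and differentiating \eqref{MP} gives
\begin{equation}\label{gprime}
0<-g'=\frac{g(1-g)}D\le\frac1{4D}.
\end{equation}

\section{The Gap Estimator with Simple Spikes}

The entries are assumed in \cite{PY} to be symmetric with sub-exponential tails. We keep only the following consequence.

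\begin{assumption}\label{ass}
The entries of $\mathsf y$ have a finite eighth moment.
\end{assumption}

\noindent For $w$ distributed as $w_1$ and any deterministic symmetric $M$, we then have
\begin{equation}\label{quad}
\E|w^*Mw-\tr M|^4\le C\|M\|^4,\qquad \E\|Mw\|^4\le C\|M\|^4 .
\end{equation}
The first bound is the usual one, obtained by expanding the fourth power (see \cite[Lemma~2.7]{BS}). The second follows by applying the first to $M^2$.

Given a fixed integer $s>q_0$, the estimator is
\[
\hat q_n=\max\{j\le s:\ \delta_{n,k}\ge d_n\text{ for all }k\le j,\text{ and }\delta_{n,j+1}<d_n\},
\]
with $\max\emptyset=0$.

\subsection{Consistency}

\begin{theorem}\label{main}
Consider the model of Section~2 under Assumption~\ref{ass}. If $d_n\to0$ and $n^{2/3}d_n\to\infty$, then with probability tending to one
\begin{equation}\label{goal}
\delta_{n,j}\ge d_n\quad(1\le j\le q_0),\qquad \delta_{n,j}<d_n\quad(q_0<j\le s+1).
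\end{equation}
In particular, $\P(\hat q_n=q_0)\to1$.
\end{theorem}

The definition printed in \cite{PY} has $\delta_{n,j}$ in place of $\delta_{n,k}$, and the one in \cite{PY2} stops at the first small gap. Statement \eqref{goal} covers these versions too.

The theorem will follow from one estimate on $\theta$. For $z>b$, define the event
\[
\cE_z=\bigl\{\mu_1<z,\ \text{and }|\theta(x)-g(x)|\le D(x)^{-1/2}\text{ for all }x\ge z\bigr\}.
\]
These events increase with $z$.

\begin{proposition}\label{edge}
For $1\le L\le n^{2/3}$ and $\ell=Ln^{1/3}$, we have $\P(\cE_{b+\ell})\ge1-CL^{-3/4}$.
\end{proposition}

Its proof needs a lemma, which says that $\theta$ nearly solves \eqref{MP} wherever $T$ is small. Define $\eps>0$ by $1-4\eps=1/(1+\sqrt c)=\lim\theta_*$.

\begin{lemma}\label{lem}
Fix a real $z$ and $t\in(0,1]$, and write $\theta=\theta(z)$. Let
\[
\Omega=\{\mu_1<z,\ \theta\le1-3\eps,\ T(z)\le t\},\qquad W=z\theta-n-\frac{m\theta}{1-\theta}.
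\]
Then $\E\bigl[\min(W^2,1/t)\,\mathbf 1_\Omega\bigr]\le C(nt+n^2t^2)$.
\end{lemma}

\begin{proof}
\emph{A truncated resolvent.} Let $\chi$ equal $1$ up to $1-2\eps$, equal $0$ from $1-\eps$ on, and be linear in between. For $B<z$, put
\[
N(B)=\tr G_B+\eps t^{-1/2}\|G_B\|,\qquad M(B)=\chi(N(B))\,G_B .
\]
For other symmetric $B$, put $N(B)=\infty$ and $M(B)=0$. Then $\|M(B)\|^2\le t/\eps^2$ for every $B$. We claim that, for deterministic $B$ and $B'=B+ww^*$,
\begin{equation}\label{lip}
\E\|M(B')-M(B)\|^2\le Ct^2 .
\end{equation}
Since $N(B')\ge N(B)$, both matrices vanish unless $N(B)<1-\eps$, which we now assume. By \eqref{quad} and Chebyshev's inequality, the event $w^*G_Bw>1-\eps/2$ has probability at most $Ct$, so it contributes at most $Ct^2$. Outside this event, \eqref{SM} gives $\rho:=\|G_{B'}-G_B\|\le C\|G_Bw\|^2$ and $N(B')-N(B)\le2\rho/\sqrt t$. Hence
\[
\|M(B')-M(B)\|\le\rho+\frac{2\rho}{\eps\sqrt t}\,\|G_B\|\le C\|G_Bw\|^2,
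\]
and \eqref{lip} follows from \eqref{quad}.

\emph{A sum of nearly orthogonal terms.} Let $A_i=A-w_iw_i^*$, $M_i=M(A_i)$ and
\[
X_i=w_i^*M_iw_i-\tr M_i .
\]
As $M_i$ is independent of $w_i$, \eqref{quad} gives
\begin{equation}\label{mom}
\E X_i^4+\E\|M_iw_i\|^4\le Ct^2 .
\end{equation}
For $j\ne i$, define $X_{ij}$ like $X_i$, with $M(A_i-w_jw_j^*)$ in place of $M_i$. Then $X_{ij}$ does not involve $w_j$, while $X_j$ and $X_{ji}$ have mean zero when we integrate over $w_j$ alone. The same holds with $i$ and $j$ exchanged. Therefore
\[
\E X_iX_j=\E(X_i-X_{ij})(X_j-X_{ji})\le Ct^2,
\]
by the Cauchy--Schwarz inequality, \eqref{quad} and \eqref{lip}. Together with $\E X_i^2\le Ct$, this yields
\begin{equation}\label{sum}
\E\Bigl(\sum_iX_i\Bigr)^2\le C(nt+n^2t^2).
\end{equation}

\emph{The equation.} By \eqref{mom}, the event $\max_i|X_i|>\eps$ has probability at most $Cnt^2$, so it contributes at most $Cnt$ to the expectation in the lemma. Consider the rest of $\Omega$. There $N(A_i)\le N(A)\le1-2\eps$, so that $M_i=G_{A_i}$ and
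\[
\zeta_i:=w_i^*G_{A_i}w_i=\theta+X_i-\rho_i,\qquad\text{where }\rho_i=\theta-\tr G_{A_i}\in[0,1].
\]
Thus $\zeta_i\le1-2\eps$, and $\rho_i\le C\|M_iw_i\|^2$ by \eqref{SM}. With $h(x)=x/(1-x)$, \eqref{SM} also gives $z\theta-n=\tr(AG_A)=\sum_ih(\zeta_i)$. By Taylor's formula on $[0,1-2\eps]$,
\[
|W|=\Bigl|\sum_i\bigl(h(\zeta_i)-h(\theta)\bigr)\Bigr|\le C\Bigl|\sum_iX_i\Bigr|+C\sum_i\bigl(X_i^2+\|M_iw_i\|^2\bigr).
\]
By \eqref{mom} and \eqref{sum}, the right side has second moment at most $C(nt+n^2t^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{edge}]
Put $e=\theta-g$. We let $z$ decrease from infinity and show that if $|e|$ ever reaches $D^{-1/2}$, then it is of that size on an interval too long for the lemma to allow.

Enlarging $C$, we may assume that $L$ exceeds a large constant. By \eqref{g}, $D^3/z^2\ge L^{3/2}/C$ at $z=b+\ell$, and this ratio increases with $z$. So for all $z\ge b+\ell$,
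\begin{equation}\label{large}
D^{-1/2}\le \frac{D}{2z},\qquad D\ge9,\qquad \theta_*+D^{-1/2}\le1-3\eps,
\end{equation}
where the last two inequalities use $D\ge n^{2/3}/C$.

\emph{Step 1: on $\cE_z$ we have $T(z)\le9/D(z)$.} Put $a=\sqrt{D(z)}$ and $u=a\sqrt{T(z)}$. Then $a/(z-\mu_j)\le u$ for each $j$. Using \eqref{gprime} and the bound on $e$ at $z$ and $z+a$, we get
\[
\frac{u^2}{1+u}\le\sum_j\frac{a^2}{(z-\mu_j)(z+a-\mu_j)}=a\bigl(\theta(z)-\theta(z+a)\bigr)\le\frac14+2 .
\]
This forces $u\le3$.

\emph{Step 2: the mean square of $e$.} Let $z\ge b+\ell$ and $t=9/D(z)$. By Step~1 and \eqref{large}, $\cE_z$ is contained in the event $\Omega$ of Lemma~\ref{lem}. Factoring the quadratic in \eqref{MP} gives
\[
(1-\theta)W=e\,(D-ze).
\]
On $\cE_z$ we have $z|e|\le D/2$ by \eqref{large}, so $e^2\le\min(4W^2/D^2,1/D)\le9D^{-2}\min(W^2,1/t)$. Hence $\E[e(z)^2\mathbf 1_{\cE_z}]\le C(nD^{-3}+n^2D^{-4})$. Since $D(b+x)^2\ge nx/C$, the variable
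\[
J=\int_{b+\ell}^\infty e(z)^2D(z)^{1/2}\,\mathbf 1_{\cE_z}\,dz
\]
satisfies
\[
\E J\le C\int_\ell^\infty\Bigl(\frac{n}{(nx)^{5/4}}+\frac{n^2}{(nx)^{7/4}}\Bigr)dx\le C\bigl(n^{-1/3}L^{-1/4}+L^{-3/4}\bigr)\le CL^{-3/4}.
\]

\emph{Step 3: if $\cE_{b+\ell}$ fails, then $J\ge1/72$.} For every outcome, $\cE_z$ holds for large $z$, because $\theta(x)$ and $g(x)$ are $O(1/x)$ while $D(x)\sim x$. Let $z_0$ be the infimum of the $z\ge b+\ell$ for which it holds. The function $\theta$ is bounded on $(z_0,\infty)$ and has a pole at $\mu_1$, so $z_0>\mu_1$. By continuity $\cE_{z_0}$ holds.

Suppose that $\cE_{b+\ell}$ fails. Then $z_0>b+\ell$, and the minimality of $z_0$ forces $|e(z_0)|=1/a$, where $a=\sqrt{D(z_0)}$. By Step~1 and \eqref{gprime}, both $-\theta'$ and $-g'$ lie in $[0,9/a^2]$ to the right of $z_0$, so $|e'|\le9/a^2$ there. Thus $|e|\ge1/(2a)$ on $[z_0,z_0+a/18]$, and
\[
J\ge\frac1{4a^2}\cdot a\cdot\frac a{18}=\frac1{72}.
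\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\ell=nd_n/69$, so that $\ell/n\to0$ and $\ell^3/n\to\infty$. By Proposition~\ref{edge}, $\P(\cE_{b+\ell})\to1$. We work on this event, which depends only on $A$.

\medskip\noindent\emph{Case of $q_0<j\le s+1$.} The square root in \eqref{g} forces many eigenvalues to be near $b$. To see this, let $z_r=b+r^2\ell$ for $r=2,3,4$. We have $D(z_r)\sim2rc^{1/4}\sqrt{n\ell}$, and so $D(z_r)^{-1/2}=o(\sqrt{\ell/n})$. By \eqref{g}, uniformly on $\cE_{b+\ell}$,
\[
\theta(z_r)=\theta_*-(\kappa r+o(1))\sqrt{\ell/n},\qquad \kappa=\frac{c^{1/4}}{(1+\sqrt c)^2}.
\]
It follows that
\[
(\kappa+o(1))\sqrt{\ell/n}=6\theta(z_2)-11\theta(z_3)+5\theta(z_4)
=\sum_{k=1}^n\frac{5\ell\,(\mu_k-b+68\ell)}{(z_2-\mu_k)(z_3-\mu_k)(z_4-\mu_k)}.
\]
Since $\mu_k<b+\ell$, each term is at most $5\cdot69/(3\cdot8\cdot15\,\ell)<1/\ell$, and it is positive only if $\mu_k>b-68\ell$. The number of such $k$ is therefore at least $(\kappa+o(1))\sqrt{\ell^3/n}$, which tends to infinity. For large $n$, \eqref{weyl} now gives
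\[
b-68\ell<\mu_{s+2}\le n\lambda_{n,s+2}\le n\lambda_{n,q_0+1}\le\mu_1<b+\ell .
\]
Hence $\delta_{n,j}<69\ell/n=d_n$ for $q_0<j\le s+1$. We also see that $\lambda_{n,q_0+1}\to(1+\sqrt c)^2$ in probability.

\medskip\noindent\emph{Case of $1\le j\le q_0$.} The function $\phi(\alpha)=\alpha+c\alpha/(\alpha-1)$ is continuous and strictly increasing on $[1+\sqrt c,\infty)$, with $\phi(1+\sqrt c)=(1+\sqrt c)^2$. Fix $\alpha>1+\sqrt c$ different from all the spikes, and take $z=n\alpha+m\alpha/(\alpha-1)$. Then $z/n\to\phi(\alpha)>\lim(b+\ell)/n$, and $g(z)=1/\alpha$ for large $n$ by \eqref{MP}. So $\tr G_A=1/\alpha+o(1)$ and $\|G_A\|^2\le n/(z-b-\ell)^2\to0$.

Given $A$, the $q_0\times q_0$ matrix $RG_AR^*$ has mean $(\tr G_A)I$. Its entries have variance at most $C\|G_A\|^2$, by \eqref{quad} on the diagonal and by independence of the rows elsewhere. Hence
\[
K_n:=\Sigma^{1/2}RG_AR^*\Sigma^{1/2}\longrightarrow\Sigma/\alpha\quad\text{in probability}.
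\]
The matrix $z-A-R^*\Sigma R$ is congruent to $I-G_A^{1/2}R^*\Sigma RG_A^{1/2}$, so $n\mathsf S_n$ has as many eigenvalues above $z$ as $K_n$ has above $1$. With probability tending to one, this number is $\#\{k:\alpha_k>\alpha\}$. Taking $\alpha$ just below and just above $\alpha_j$, we obtain $\lambda_{n,j}\to\phi(\alpha_j)$ in probability.

\medskip\noindent\emph{Conclusion.} The limits of $\lambda_{n,1},\dots,\lambda_{n,q_0+1}$ are distinct. So the first $q_0$ gaps have positive limits in probability, while $d_n\to0$. With the first case, this proves \eqref{goal}.
\end{proof}

\section{Failure of Almost Sure Convergence}

This section justifies the correction mentioned in the introduction; it plays no role in the proof above. An almost sure statement depends on how the samples for different $n$ are coupled, which \cite{PY} leaves unspecified. We treat the two usual conventions: the matrices $Y$ are independent for different $n$, or they are the upper left corners of one infinite i.i.d.\ array.

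\begin{proposition}\label{counter}
Take Gaussian entries, $p=n-1$, $E=I$ and $V=\operatorname{diag}(3,1,\dots,1)$, so that $c=1$ and $q_0=1$. Under either convention, there is a deterministic sequence with $d_n\to0$ and $n^{2/3}d_n\to\infty$ such that, almost surely, $\hat q_n\ne q_0$ for infinitely many $n$.
\end{proposition}

\begin{proof}
Fix any $L$ large enough that the bound in Proposition~\ref{edge} is at least $3/4$, and let $B_n=\{\delta_{n,2}>Ln^{-2/3}\}$.

\emph{Step 1: $\liminf\P(B_n)>0$.} Put $l_j=n\lambda_{n,j}$, $\ell=Ln^{1/3}$ and $z=b+2\ell$, so that $D=D(z)$ is of order $n^{2/3}$. On $\cE_{b+\ell}$, \eqref{weyl} and \eqref{g} give $l_2<z-\ell$ and
\[
\sum_{j=3}^p\frac1{z-l_j}\ge\theta(z)-\frac3\ell\ge\frac12-\frac D{2z}-D^{-1/2}-\frac3\ell\ge\frac12-\frac K\ell,
\]
where $K$ depends only on $L$. Moreover $l_1/n\to\phi(3)=9/2$ in probability, while $z/n\to4$. So for large $n$, with probability at least $1/2$, the vector $l$ lies in
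\[
U=\Bigl\{l_1>\dots>l_p>0:\ l_1>z+\ell,\ \ l_2<z-\ell,\ \ \sum_{j\ge3}\frac{\ell}{z-l_j}\ge\frac\ell2-K\Bigr\}.
\]
Since $n-p-1=0$, the density of the ordered Wishart eigenvalues \cite[Theorem~3.2.18]{Mu} is proportional to
\[
\prod_{i<j}(l_i-l_j)\int_{O(p)}\exp\Bigl(-\tfrac12\tr\bigl(V^{-1}H\operatorname{diag}(l)H^*\bigr)\Bigr)dH,
\]
where $dH$ is the Haar measure. The translation $l_2\mapsto l_2+\ell$ preserves the ordering on $U$ and maps $U$ into $\{l_2-l_3>\ell\}$. It multiplies the integral by at least $e^{-\ell/2}$, because $V^{-1}\le I$. It multiplies $l_1-l_2$ by at least $1/2$. For $j\ge3$ it multiplies $l_2-l_j$ by at least $\exp(\ell/(z-l_j))$, because $\log(1+x)\ge x/(1+x)$. The density is thus multiplied by at least $e^{-K}/2$, and $\P(B_n)\ge e^{-K}/4$.

\emph{Step 2: almost surely, infinitely many $B_n$ occur.} For independent samples, this is the second Borel--Cantelli lemma. For an infinite array, fix $r$, let $Z$ consist of the first $r$ rows of $Y$, and put $\tilde Z=(ZZ^*/n)^{-1/2}Z$. The law of $Y$ is invariant under right multiplication by orthogonal matrices. So, given $YY^*$, the rows of $\tilde Z/\sqrt n$ form a uniformly distributed orthonormal family, and $\tilde Z$ is independent of $B_n$. By the law of large numbers, the first $r$ columns of $\tilde Z$ converge almost surely to the $r\times r$ corner of the array.

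Hence $\operatorname{Cov}(f,\mathbf 1_{B_n})\to0$ for each bounded continuous function $f$ of finitely many entries. By approximation in $L^1$, the same holds for each bounded measurable function of the array. For $f=\mathbf 1_F$ with $F=\bigcap_{k\ge k_0}B_k^c$, this reads $\P(F)\P(B_n)\to0$. By Step~1, $\P(F)=0$.

\emph{Step 3: the threshold.} As $L$ is arbitrarily large, $\limsup n^{2/3}\delta_{n,2}=\infty$ almost surely. We can thus choose integers $n_1<n_2<\cdots$ with $n_r\ge r^3$ such that, with probability at least $1-2^{-r}$, some $n\in[n_r,n_{r+1})$ has $n^{2/3}\delta_{n,2}\ge r$. Set $d_n=rn^{-2/3}$ on this range. Then $d_n\le n^{-1/3}$ and $n^{2/3}d_n\to\infty$. By the first Borel--Cantelli lemma, almost surely $\delta_{n,2}\ge d_n$ for infinitely many $n$, and $\hat q_n\ne1$ for each such $n$.
\end{proof}

This is in line with the law of fractional logarithm of Paquette \& Zeitouni \cite{PZ}, by which the rescaled largest eigenvalue of the GUE minor process is almost surely unbounded.

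\section{Comparison with Related Proofs}

\subsection{Proofs through universality or rigidity}

The shortest other route to Theorem~\ref{main} that we know replaces \cite{BGM} by the inequalities \eqref{weyl}, and the central limit theorems by the limits of Baik \& Silverstein \cite{BaS}. This use of interlacing is standard; see Onatski \cite{On} and Bloemendal, Knowles, Yau \& Yin \cite{BKYY}. It leaves the main estimate, $\mu_1-\mu_{s+2}=O_\P(n^{1/3})$, to be quoted from edge universality. That theorem requires an asymptotic analysis of the Gaussian case, together with either a count of paths of length $n^{2/3}$ (Soshnikov \cite{So}, P\'ech\'e \cite{Pe}) or a local law and a comparison argument (Pillai \& Yin \cite{PiY}). Section~3 replaces all of these inputs, at the price of giving no limiting distribution.

The rigidity estimates of \cite{PiY,BKYY} have summable error probabilities, which makes them the natural tool for almost sure statements when $d_n\ge n^{-2/3+\eta}$ with $\eta>0$. They do not cover all the thresholds of Theorem~\ref{main}, for instance those of order $n^{-2/3}\sqrt{\log\log n}$ used in the simulations of \cite{PY}. Local laws without logarithmic loss were obtained by Cacciapuoti, Maltsev \& Schlein \cite{CMS} for Wigner matrices, and by Kafetzopoulos \& Maltsev \cite{KM} for square sample covariance matrices. They use high moments of resolvent entries and a bootstrap in the complex plane.

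\subsection{Origin of the ingredients}

Following $\tr(z-A)^{-1}$ at a real point above the spectrum under rank one updates is the barrier method of Batson, Spielman \& Srivastava \cite{BSS}. It was brought to covariance matrices by Srivastava \& Vershynin \cite{SV}, and Chafa\"i \& Tikhomirov \cite{CT} used it to find the limits of the extreme eigenvalues. The leave-one-out derivation of \eqref{MP} is classical, and the idea of excluding eigenvalues through a precise estimate of the Stieltjes transform is that of Bai \& Silverstein \cite{BS}. Inequality \eqref{sum} is the second moment case of the fluctuation averaging of Erd\H{o}s, Yau \& Yin \cite{EYY}. The reduction of the spikes to a $q_0\times q_0$ matrix follows \cite{Paul,BY,BN}.

The simplification comes from combining these ideas on the real axis. There, removing a vector $w_i$ can only decrease the resolvent, so Lemma~\ref{lem} needs no information on resolvent entries. The integral $J$ then replaces the usual union bound over $z$, which is why a second moment is enough to reach the scale $n^{-2/3}$.

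\begin{thebibliography}{99}

\bibitem{PY} D. Passemier and J.-F. Yao, On determining the number of spikes in a high-dimensional spiked population model, arXiv:1104.2677; \emph{Random Matrices Theory Appl.} \textbf{1} (2012) 1150002. We refer to the preprint of April 2011.

\bibitem{PY2} D. Passemier and J. Yao, Estimation of the number of spikes, possibly equal, in the high-dimensional case, \emph{J. Multivariate Anal.} \textbf{127} (2014); arXiv:1110.1364.

\bibitem{BGM} F. Benaych-Georges, A. Guionnet and M. Ma\"ida, Fluctuations of the extreme eigenvalues of finite rank deformations of random matrices, \emph{Electron. J. Probab.} \textbf{16} (2011) 1621--1662.

\bibitem{BY} Z. D. Bai and J.-F. Yao, Central limit theorems for eigenvalues in a spiked population model, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{44} (2008) 447--474.

\bibitem{Paul} D. Paul, Asymptotics of sample eigenstructure for a large dimensional spiked covariance model, \emph{Statist. Sinica} \textbf{17} (2007) 1617--1642.

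\bibitem{BS} Z. D. Bai and J. W. Silverstein, No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices, \emph{Ann. Probab.} \textbf{26} (1998) 316--345.

\bibitem{Mu} R. J. Muirhead, \emph{Aspects of Multivariate Statistical Theory} (Wiley, 1982).

\bibitem{PZ} E. Paquette and O. Zeitouni, Extremal eigenvalue correlations in the GUE minor process and a law of fractional logarithm, \emph{Ann. Probab.} \textbf{45} (2017); arXiv:1505.05627.

\bibitem{BaS} J. Baik and J. W. Silverstein, Eigenvalues of large sample covariance matrices of spiked population models, \emph{J. Multivariate Anal.} \textbf{97} (2006) 1382--1408.

\bibitem{On} A. Onatski, Determining the number of factors from empirical distribution of eigenvalues, \emph{Rev. Econ. Stat.} \textbf{92} (2010) 1004--1016.

\bibitem{BKYY} A. Bloemendal, A. Knowles, H.-T. Yau and J. Yin, On the principal components of sample covariance matrices, \emph{Probab. Theory Related Fields} \textbf{164} (2016); arXiv:1404.0788.

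\bibitem{So} A. Soshnikov, A note on universality of the distribution of the largest eigenvalues in certain sample covariance matrices, \emph{J. Stat. Phys.} \textbf{108} (2002) 1033--1056.

\bibitem{Pe} S. P\'ech\'e, Universality results for the largest eigenvalues of some sample covariance matrix ensembles, \emph{Probab. Theory Related Fields} \textbf{143} (2009) 481--516.

\bibitem{PiY} N. S. Pillai and J. Yin, Universality of covariance matrices, \emph{Ann. Appl. Probab.} \textbf{24} (2014) 935--1001.

\bibitem{CMS} C. Cacciapuoti, A. Maltsev and B. Schlein, Bounds for the Stieltjes transform and the density of states of Wigner matrices, \emph{Probab. Theory Related Fields} \textbf{163} (2015); arXiv:1311.0326.

\bibitem{KM} A. Kafetzopoulos and A. Maltsev, Local Marchenko--Pastur law at the hard edge of the sample covariance ensemble, arXiv:2206.01971.

\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, \emph{SIAM J. Comput.} \textbf{41} (2012) 1704--1721.

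\bibitem{SV} N. Srivastava and R. Vershynin, Covariance estimation for distributions with $2+\varepsilon$ moments, \emph{Ann. Probab.} \textbf{41} (2013); arXiv:1106.2775.

\bibitem{CT} D. Chafa\"i and K. Tikhomirov, On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence, \emph{Probab. Theory Related Fields} \textbf{170} (2018); arXiv:1509.02231.

\bibitem{EYY} L. Erd\H{o}s, H.-T. Yau and J. Yin, Universality for generalized Wigner matrices with Bernoulli distribution, \emph{J. Comb.} \textbf{2} (2011) 15--81.

\bibitem{BN} F. Benaych-Georges and R. R. Nadakuditi, The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, \emph{Adv. Math.} \textbf{227} (2011); arXiv:0910.2120.

\end{thebibliography}

\end{document}
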